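# Shiryaev's Rule Need Not Be Optimal for Bayesian Quickest Change Detection in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ford, James and Molloy state that a constant threshold on the no-change posterior is exactly optimal for Bayesian quickest change detection in finite hidden Markov models (HMMs) with a geometric change time. We show that this statement is false, so it has no proof at full strength. In a three-state model with binary observations, every constant threshold has Bayes risk at least 1/2, while an explicit rule has risk 49/100. We then give a short proof of a corrected statement for the same class of models, in which the threshold depends on the conditional state distributions before and after the change. A constant threshold remains optimal when each regime has one state, or when the observation densities satisfy an explicit likelihood ratio bound.

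## 1 Introduction

In quickest change detection (QCD), an observer watches a process whose law changes at an unknown time, and must balance late alarms against false ones. For a geometric change time and observations that are independent and identically distributed (i.i.d.) in each regime, Shiryaev [1] proved that it is optimal to stop when the posterior probability of no change reaches a constant threshold.

For dependent observations, exact solutions generally use more than this one number. Yakir [2] and Dahlin, Bose and Veeravalli [3] obtain state-dependent thresholds for observed Markov chains. Banerjee, Gurram and Whipps [4] obtain periodic thresholds for periodic processes. Dayanik and Goulding [5] and Krishnamurthy [6] treat hidden chains by optimal stopping of the full posterior vector. Engelund [7] observes, for a continuous-time model, that a threshold on the change posterior alone cannot be expected to be optimal. Under regularity conditions, Shiryaev's rule is asymptotically optimal as the false alarm probability vanishes [8, 9].

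Ford, James and Molloy [10, Theorem 1] state that Shiryaev's rule is exactly optimal for every finite HMM. Our aim was to simplify the proof of that theorem. This cannot be done, because the theorem is false. The contributions of this paper are instead:

- A three-state counterexample that can be checked by hand (Theorem 1), with variants for small change rates and for Gaussian observations (Section 4).
- A self-contained proof, for all models of [10], that a threshold depending on the conditional state distributions is optimal (Theorem 2). We also give two sufficient conditions for a constant threshold (Corollary 1).

We know of no earlier counterexample to the statement in [10], although [2–4] suggest that one should exist. The structure in Theorem 2 also follows from the convexity of stopping sets in [5, 6], and we do not claim it as new. Our proof uses only monotonicity and scaling to obtain the threshold.

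## 2 Bayesian HMM QCD

We use the model and cost of [10].

### 2.1 State and Observation Process

Let $S_b$ and $S_a$ be disjoint sets of $N_b\ge1$ and $N_a\ge1$ states. The initial state $X_0\in S_b$ has a known law. Given the change time $\nu\ge1$, the transition from $X_{k-1}$ to $X_k$ follows

- $A_b$, within $S_b$, if $k<\nu$;
- $A_\nu$, from $S_b$ to $S_a$, if $k=\nu$;
- $A_a$, within $S_a$, if $k>\nu$.

The columns of these matrices sum to one. Given the states, the observations $y_1,y_2,\dots$ are independent. With respect to a fixed $\sigma$-finite measure $\mu$, the density of $y_k$ is $b_b(\cdot,i)$ if $X_k=i\in S_b$, and $b_a(\cdot,j)$ if $X_k=j\in S_a$.

### 2.2 Change Time Prior

The change time is independent of $X_0$, with $P(\nu>k)=(1-\rho)^k$ for some $\rho\in(0,1)$. Write $\mathcal G_k=\sigma(y_1,\dots,y_k)$ and
$$M_k=P(\nu>k\mid\mathcal G_k).$$

### 2.3 Cost Formulation

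Fix $c>0$. The problem is to minimise
$$J(\tau)=cE[(\tau-\nu)^+]+P(\tau<\nu)\tag{1}$$
over $(\mathcal G_k)$-stopping times $\tau\ge1$. If $P(\tau=\infty)>0$ then $J(\tau)=\infty$, so we need only consider almost surely finite $\tau$. We have
$$(\tau-\nu)^+=\sum_{k\ge1}\mathbf 1_{\{\tau>k\}}\mathbf 1_{\{\nu\le k\}},\qquad \mathbf 1_{\{\tau<\nu\}}=\sum_{k\ge1}\mathbf 1_{\{\tau=k\}}\mathbf 1_{\{\nu>k\}}.$$
Conditioning the $k$th terms on $\mathcal G_k$ gives
$$J(\tau)=E\Big[c\sum_{k=1}^{\tau-1}(1-M_k)+M_\tau\Big].\tag{2}$$

Shiryaev's rule with threshold $h\ge0$ is
$$\tau_h=\inf\{k\ge1:M_k\le h\}.$$
Theorem 1 of [10] asserts that, in every model above, some $\tau_h$ minimises $J$.

## 3 Main Result

We first disprove this assertion and then prove its replacement.

### 3.1 Failure of Constant Thresholds

For $q\in(0,1)$, define a model $\mathcal H(q)$ with $N_b=2$ and $N_a=1$. Before the change, the states are $0$ and $1$, the observation is $y_k=X_k$, and
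$$X_0=0,\qquad A_b=\begin{bmatrix}1-q&0\\ q&1\end{bmatrix}.$$
From the change onwards, the observations are independent bits, each equal to $1$ with probability $q$.

Let $T$ be the time of the first observed $1$, and let $R$ be the time of the first $0$ after $T$. The observations up to $T$ say nothing about the change, whereas the $0$ at time $R$ proves that it has occurred.

**Lemma 1.** *In $\mathcal H(q)$:*

*(a) $T$ is geometric with parameter $q$ and independent of $\nu$. Moreover, $M_k=(1-\rho)^k$ on $\{T\ge k\}$.*

*(b) $R\ge\nu$, and $E[R-\nu\mid\nu,T]=(T+1-\nu)^++q/(1-q)$.*

*Proof.* Condition on $\nu$. As long as no $1$ has appeared, the next observation is $1$ with probability $q$ in either regime. So $T$ is geometric, with a law that does not depend on $\nu$. The events $\{T=k\}$ and $\{T>k\}$ are atoms of $\mathcal G_k$, which proves (a).

All observations after $T$ and before $\nu$ equal $1$. From time $\max(\nu,T+1)$ onwards they are independent bits, and the mean number of ones before their first zero is $q/(1-q)$. This proves (b). ∎

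**Theorem 1.** *Consider $\mathcal H(1/5)$ with $\rho=1/2$ and $c=3/5$. Then $J(\tau_h)\ge1/2$ for every $h\ge0$, whereas the rule*
$$\tau^\circ=\begin{cases}1,&y_1=0,\\ R,&y_1=1\end{cases}$$
*has $J(\tau^\circ)=49/100$. Hence Theorem 1 of [10] is false.*

*Proof.* By Lemma 1(a), $M_1=1/2$ for both values of $y_1$. So either $\tau_h=1$ always, or $\tau_h\ge2$ always. In the first case $J(\tau_h)=1/2$.

For the second case, note that $M_2=1/4$ on $\{y_1=0\}$, an event of probability $4/5$. By (2), every $\tau\ge2$ satisfies
$$\begin{aligned}J(\tau)&\ge cE[1-M_1]+E\big[\min\{M_2,\ c(1-M_2)\}\big]\\&\ge\frac3{10}+\frac45\min\Big\{\frac14,\frac9{20}\Big\}=\frac12.\end{aligned}\tag{3}$$

Given $y_1=0$, the rule $\tau^\circ$ costs $1/2$. Given $y_1=1$, Lemma 1 shows that it raises no false alarm and has mean delay $P(\nu=1)+1/4=3/4$. Therefore
$$J(\tau^\circ)=\frac45\cdot\frac12+\frac15\cdot\frac35\cdot\frac34=\frac{49}{100}.\qquad∎$$

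*Remark 1.* The same proof excludes deterministic time-varying thresholds. The example also covers the problem of minimising delay subject to $P(\tau<\nu)\le2/5$. The rule $\tau^\circ$ meets this constraint with mean delay $3/20$. Any $\tau_h$ that meets it has mean delay at least $(1/2-2/5)/c=1/6$.

*Remark 2.* The error in [10] is in the lemma asserting that the value function depends only on the no-change posterior (Lemma 2 or 3, depending on the version). Its proof establishes, for deterministic $\ell\ge k$, that
$$P(\nu>\ell\mid\mathcal G_k)=(1-\rho)^{\ell-k}M_k.$$
It then substitutes a stopping time $\tau$ for $\ell$ and averages the factor $(1-\rho)^{\tau-k}$. This is invalid because $\tau$ and $\nu$ are dependent. For $k=1$, $y_1=1$ and $\tau=R$, the left side is zero and the right side is positive.

The conclusion of that lemma fails too. In Theorem 1, the optimal conditional cost is $1/2$ after $y_1=0$, where continuing costs at least $3/10+1/4$. It is at most $9/20$ after $y_1=1$. Yet $M_1=1/2$ in both cases.

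### 3.2 An Augmented HMM Representation

We return to the general model and use the augmented representation of [10], which is correct. Given $\nu>k$ and the states and observations up to time $k$, the change occurs at $k+1$ with probability $\rho$. So $X_k$ is a Markov chain on $S_b\cup S_a$ with transition matrix
$$A=\begin{bmatrix}(1-\rho)A_b&0\\ \rho A_\nu&A_a\end{bmatrix}.$$

Let $B(y)$ be the diagonal matrix of observation densities, so that $\int B(y)\,\mu(dy)=I$. Split a nonnegative vector into blocks $z=(z_b,z_a)$, and write $|\cdot|$ for the sum of entries. Let $\hat Z_k$ be the conditional law of $X_k$ given $\mathcal G_k$. Given $\mathcal G_k$, the next observation has density $|B(y)A\hat Z_k|$, and Bayes' rule gives
$$\hat Z_{k+1}=\frac{B(y_{k+1})A\hat Z_k}{|B(y_{k+1})A\hat Z_k|}.\tag{4}$$

We run value iteration on unnormalised vectors, a standard device for partially observed problems (see [6]). Set $V_0(z)=|z_b|$ and
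$$C_n(z)=c|z_a|+\int V_n(B(y)Az)\,\mu(dy),\qquad V_{n+1}(z)=\min\{|z_b|,C_n(z)\}.$$

**Lemma 2.** *The sequences $V_n$ and $C_n$ decrease to nonnegative functions $V$ and $C$. Both limits are upper semicontinuous, positively homogeneous of degree one, and nondecreasing in each coordinate. They satisfy*
$$V(z)=\min\{|z_b|,C(z)\},\qquad C(z)=c|z_a|+\int V(B(y)Az)\,\mu(dy),\tag{5}$$
$$c|z_a|\le C(z)\le c|z_a|+(1-\rho)|z_b|.\tag{6}$$

*Proof.* The recursion preserves order and $0\le V_1\le V_0$, so both sequences are nonnegative and decreasing. Each $B(y)A$ has nonnegative entries, so homogeneity and monotonicity follow by induction and pass to the limit.

The integrands are bounded by the integrable function $|z|\operatorname{tr}B(y)$. Dominated convergence therefore gives (5) and, inductively, continuity of each $V_n$ and $C_n$. A decreasing limit of continuous functions is upper semicontinuous. Finally, (6) says that $c|z_a|\le C(z)\le C_0(z)$. ∎

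### 3.3 Optimal Quickest Detection Rule

Write
$$\hat Z_k=\big(M_ku_k,\ (1-M_k)w_k\big).$$
Here $u_k$ and $w_k$ are the posterior state distributions given $\nu>k$ and given $\nu\le k$, respectively. When one of them has weight zero, take it to be any fixed distribution.

**Theorem 2.** *For every model of Section 2, there is a function $H$ of a distribution on $S_b$ and a distribution on $S_a$, with*
$$\frac c{1+c}\le H(u,w)\le\frac c{c+\rho},$$
*such that $J$ is minimised by*
$$\tau^*=\inf\{k\ge1:M_k\le H(u_k,w_k)\}.$$

*Proof.* We first construct the threshold. Fix distributions $u$ and $w$. By Lemma 2, the function $r\mapsto C(u,rw)$ on $[0,\infty)$ is nondecreasing and upper semicontinuous, and lies between $cr$ and $cr+1-\rho$. Hence
$$\{r\ge0:C(u,rw)\ge1\}=[r_0,\infty)\quad\text{for some }r_0\in[\rho/c,\,1/c].$$
Put $H(u,w)=1/(1+r_0)$, which has the stated bounds. Homogeneity gives
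$$M_k\le H(u_k,w_k)\iff M_k\le C(\hat Z_k),\tag{7}$$
where both sides hold if $M_k=0$. In particular, $\tau^*$ is a stopping time. It is almost surely finite, since Markov's inequality gives
$$P(\tau^*>k)\le P\Big(M_k>\frac c{1+c}\Big)\le\frac{1+c}{c}(1-\rho)^k.$$

Optimality follows from the usual martingale verification. Let
$$W_k=c\sum_{\ell=1}^{k-1}(1-M_\ell)+V(\hat Z_k).$$
By (4), homogeneity and (5),
$$E[W_{k+1}-W_k\mid\mathcal G_k]=C(\hat Z_k)-V(\hat Z_k)\ge0,$$
and by (7) equality holds on $\{\tau^*>k\}$. So $E[W_{\tau\wedge n}]\ge E[W_1]$ for every finite stopping time $\tau$, with equality for $\tau^*$.

Let $n\to\infty$, using monotone convergence for the sum and bounded convergence for $V$. Since $V(\hat Z_\tau)\le M_\tau$, (2) gives
$$J(\tau)\ge E[W_\tau]\ge E[W_1].$$
Both inequalities are equalities for $\tau^*$, because $V(\hat Z_{\tau^*})=M_{\tau^*}$ by (7). ∎

**Corollary 1.** *A constant threshold is optimal in each of the following cases.*

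*(a) $N_b=N_a=1$.*

*(b) $(1-\rho)\,b_b(y,i)\le(1+c)\,b_a(y,j)$ for all $y$, $i$ and $j$. In this case $h=c/(c+\rho)$ is optimal, whatever the transition matrices.*

*Proof.* In case (a) there is only one pair $(u,w)$, so $H$ is constant.

For (b), let $D=\{z\ge0:c|z_a|\ge\rho|z_b|\}$. Take $z\in D$, and put $z'=B(y)Az$ and $\beta=\min_jb_a(y,j)$. Then
$$c|z'_a|\ge c\beta\big(\rho|z_b|+|z_a|\big)\ge\rho(1+c)\beta|z_b|\ge\rho|z'_b|,$$
so $z'\in D$. Thus, if $V_n(z)=|z_b|$ throughout $D$, then on $D$ we have
$$C_n(z)=c|z_a|+(1-\rho)|z_b|\ge|z_b|,$$
and so $V_{n+1}(z)=|z_b|$. By induction, $C(z)\ge|z_b|$ on $D$. Outside $D$, (6) gives $C(z)<|z_b|$. By (7), $\tau^*$ is the first time that $\hat Z_k\in D$, which is the first time that $M_k\le c/(c+\rho)$. ∎

Part (a) is Shiryaev's theorem [1], and shows that no counterexample has fewer than three states. Part (b) is an instance of the monotone case of optimal stopping [11].

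## 4 Examples

The model in Theorem 1 has a large change rate and some zero probabilities. We show separately that neither feature is needed.

### 4.1 Small Change Rates

**Proposition 1.** *Suppose that $\rho(2+c)<1$. For all sufficiently small $q>0$, no $\tau_h$ is optimal in $\mathcal H(q)$.*

*Proof.* Write $m_j=(1-\rho)^j$, and let $k\ge1$ be the first index with $m_k<c/(c+\rho)$. The hypothesis gives
$$m_k\ge\frac{(1-\rho)c}{c+\rho}>\frac c{1+c}.$$
So both $\gamma=m_k-c(1-m_k)$ and $\delta=c(1-m_k)-\rho m_k$ are positive. Take any $q$ with $cq/(1-q)<\gamma$ and $q<\rho\delta$. We improve on each $\tau_h$ of finite cost.

Suppose that $h\ge m_k$, and let $j\in\{1,\dots,k\}$ be the first index with $m_j\le h$. On $\{T=j\}$ we have $\tau_h=j$. By Lemma 1, stopping at $R$ on this event instead lowers the conditional cost by
$$m_j-c(1-m_j)-\frac{cq}{1-q}\ \ge\ \gamma-\frac{cq}{1-q}\ >\ 0.$$

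Suppose that $h<m_k$. On $\{T>k\}$ we have $\tau_h>k$. Continuing at time $\ell$ costs $c$ if $\nu\le\ell$, and avoids a false alarm if $\nu=\ell+1$. Since $P(\nu=\ell+1\mid\mathcal G_\ell)=\rho M_\ell$, stopping at $k$ on $\{T>k\}$ lowers the conditional cost by
$$E\Big[\sum_{\ell=k}^{\tau_h-1}\big(c(1-M_\ell)-\rho M_\ell\big)\ \Big|\ T>k\Big].$$
The term $\ell=k$ equals $\delta$. The terms with $k<\ell\le T$ are positive, and each later term is at least $-\rho M_\ell$. By Lemma 1(a),
$$E[M_\ell\mathbf 1_{\{T<\ell\}}\mid T>k]=m_\ell\,P(T<\ell\mid T>k)\le\ell q\,m_\ell.$$
The saving is therefore at least $\delta-\rho q\sum_{\ell\ge1}\ell m_\ell\ge\delta-q/\rho>0$. ∎

### 4.2 Positive Transitions and Gaussian Observations

Take $\rho=1/2$ and $c=3/5$. Give each regime two states labelled $0$ and $1$, start at the pre-change state $0$, and set
$$A_b=\begin{bmatrix}4/5&\varepsilon\\ 1/5&1-\varepsilon\end{bmatrix},\qquad A_\nu=A_a=\begin{bmatrix}4/5&4/5\\ 1/5&1/5\end{bmatrix}.$$
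Let $y_k=x_k+\varepsilon\xi_k$, where $x_k$ is the label of $X_k$. The $\xi_k$ are i.i.d. standard normal and independent of the states.

**Proposition 2.** *For all sufficiently small $\varepsilon>0$, no $\tau_h$ is optimal in this model.*

*Proof.* The proof of Lemma 1(a) applies to the labels, since it does not use transitions out of the pre-change state $1$. In particular, $y_1$ is independent of $\nu$, so $M_1=1/2$. Thus either $\tau_h=1$, at cost $1/2$, or $\tau_h\ge2$ always. In the second case, apply (2) and (3) in the larger filtration generated by the pairs $(x_k,\xi_k)$, using the posterior for that filtration. This gives $J(\tau_h)\ge1/2$.

In $\mathcal H(1/5)$, the truncated rule $\tau^\circ\wedge7$ costs at most $49/100+P(\nu>7)<1/2$. Apply it here to the bits $\mathbf 1_{\{y_k>1/2\}}$. As $\varepsilon\to0$, the joint law of $\nu$ and the first seven bits converges in total variation to its law in $\mathcal H(1/5)$. The loss of this rule is bounded, so its cost is below $1/2$ for small $\varepsilon$. ∎

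## 5 Discussion

The no-change posterior determines the cost of stopping now. The value of waiting also depends on how informative the coming observations will be, and in an HMM this varies with the state. Theorem 1 isolates this effect, and Theorem 2 accounts for it through $u_k$ and $w_k$.

The augmented model and filter of [10] remain valid, and the asymptotic results of [8, 9] are unaffected. The constant-threshold theorem for observed Markov chains in [12] is deduced directly from Theorem 1 of [10], so that proof does not stand. Its model imposes $A_\nu=A_b$, a case that our counterexamples do not address.
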